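# Random errors that force Rockafellar's algorithm to converge strongly to a stationary regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unmodified proximal point algorithm in a separable Hilbert space, with a constant parameter and independent, identically distributed errors. We identify a geometric property of the support of the errors, called thickness, which forces strong convergence. Under it, for every maximal monotone operator, the iterates either escape to infinity on average or converge almost surely in norm to a stationary solution, up to a constant vector. Nondegenerate Gaussian errors of any size have this property. Thickness is necessary and sufficient for the corresponding compactness theorem for all nonexpansive maps. For errors with convex support it is also necessary for the proximal point algorithm, and it means that the support contains a ball of finite codimension.

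**Keywords:** Proximal point algorithm, monotone operator, nonexpansive map, non-summable errors, strong convergence, invariant measure.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 60J05.

## 1 Introduction

Let $H$ be a separable real Hilbert space and $A:D(A)\subset H\to H$ a maximal monotone operator. We fix $\beta>0$ and write $J=(I+\beta A)^{-1}$. The fixed points of $J$ are the zeros of $A$, and

$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2,\qquad x,y\in H. \tag{1}$$

In particular, $J$ is nonexpansive. We call $A$ coercive if, for some $v_0$, we have $\langle v,x-v_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ with $v\in Ax$. A coercive operator has range $R(A)=H$.

**Notation:** Weak convergence in $H$ is written $\rightharpoonup$, and $B_R$ is the closed ball of radius $R$ about $0$. Convergence of probability measures, convergence in law and tightness always refer to the *norm* topology of $H$. The empirical measures of a sequence $\{x_n\}$ are $N^{-1}\sum_{n<N}\delta_{x_n}$, and its averages are $N^{-1}\sum_{n<N}x_n$.

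The proximal point algorithm (PPA) looks for a zero of $A$ through the recursion

$$x_{n+1}=Jx_n+e_n,\qquad n\ge0. \tag{2}$$

Rockafellar [18] proved weak convergence when a zero exists and $\sum\|e_n\|<\infty$. Strong convergence can fail, as Güler [10] showed, and Bauschke and Tung [1] showed that it can fail for the averages too. The usual remedy is to change the algorithm, as in Solodov and Svaiter [19] and Xu [20].

Boikanyo and Moroşanu [3] asked whether strong convergence is compatible with non-summable errors. They proved that it is for Xu's algorithm, first with errors in $\ell^p$, $p<2$, and later [4] with errors tending to zero. For (2) itself, they showed that bounded errors give bounded iterates when $A$ is coercive [3, Theorem 2]. Their strong convergence results for (2) require strong monotonicity or compact level sets. Recent work on non-vanishing errors [15] uses Tikhonov regularization and a continuity assumption on $A^{-1}$.

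These results treat the errors as an obstacle. We ask the opposite question: *which errors produce strong convergence by themselves, with no change in the algorithm and no compactness assumption on the operator?*

Except in Theorem 4, the errors $e_n$ are independent with a common law $\nu$, whose support is denoted by $\Sigma$. Together with (2) we consider

$$x_{n+1}=Tx_n+e_n,\qquad n\geq 0, \tag{3}$$

where $T:H\to H$ is any nonexpansive map. A probability measure $\mu$ is *invariant* if $TX_0+e_0$ has law $\mu$ whenever $X_0$ has law $\mu$ and is independent of the errors. The solution $\{X_n\}$ starting at such an $X_0$ is called *stationary*.

Unless $\nu$ is a point mass, the iterates cannot converge to a point, and stationary solutions take over the role of zeros. When there are no errors, the stationary solutions of (2) are the constant sequences in $A^{-1}(0)$.

We say that the iterates *escape* if

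$$\frac1N\sum_{n<N}\mathbf P(\|x_n\|\le R)\to0\quad\text{for every }R>0.$$

By nonexpansiveness, this property does not depend on $x_0$.

**Definition.** A nonempty closed set $\Sigma\subset H$ is *thin* if there are $\delta>0$ and vectors $d_k\rightharpoonup0$ with $\|d_k\|=\delta$ such that

$$\operatorname{dist}(e+d_k,\Sigma)\to\delta\quad\text{for every }e\in\Sigma .$$

Otherwise it is *thick*.

If $\Sigma$ is thick and the iterates do not escape, we show that the laws generated by (3) are tight (Section 2). Under the same assumptions, the PPA converges in law and approaches a stationary solution almost surely in norm, up to a constant vector (Section 3). No moment assumption is needed.

In Section 4 we prove the converses. Every law with thin support admits a nonexpansive counterexample. If the closed convex hull of the support is thin, there is a counterexample for the PPA with a coercive subdifferential. Thus thickness is the exact condition for (3) with an arbitrary error law, and for (2) with any law of convex support.

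The closest earlier results known to us are those of Hermer, Luke and Sturm [11]. They prove convergence in law for random averaged maps in Euclidean space, given an invariant measure. In infinite dimensions the usual hypotheses are contraction on average [6], recurrence to small neighbourhoods of a compact set [13, 14], or weak continuity [16]. We assume none of these.

## 2 Remarks on nonexpansive maps with random errors

We first describe some thick sets. A *ball of finite codimension* is a set $a+(B_r\cap V)$, where $r>0$ and $V$ is a closed subspace with $\dim V^\perp<\infty$. We write $h_C(w)=\sup_{c\in C}\langle c,w\rangle$. Part (ii) below is close to the description of compactly epi-Lipschitzian convex sets in [5].

**Proposition 1** (i) *A closed set containing a ball of finite codimension is thick.*

(ii) *If a nonempty closed convex set $C$ contains no such ball, then there are unit vectors $w_k\rightharpoonup0$ with $h_C(w_k)\to0$, and $C$ is thin.*

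**Proof:** (i) Let $a+(B_r\cap V)\subset\Sigma$, $d_k\rightharpoonup0$ and $\|d_k\|=\delta>0$. The component of $d_k$ in $V^\perp$ tends strongly to zero. Hence $\limsup\operatorname{dist}(a+d_k,\Sigma)\le\max\{\delta-r,0\}<\delta$.

(ii) Take $\{c_i\}$ dense in $C$ and $t_i>0$ with $\sum t_i=1$ and $\sum t_i\|c_i\|<\infty$. Put $a=\sum t_ic_i\in C$, and let $V$ be the closed span of $C-a$. If $\dim V^\perp=\infty$, take $\{w_k\}$ orthonormal in $V^\perp$.

Otherwise there are $a_k\in(a+V)\setminus C$ with $a_k\to a$. Let $w_k\in V$ be the unit vector in the direction of $a_k-P_Ca_k$, where $P_C$ is the projection onto $C$. Then

$$\langle a,w_k\rangle\le h_C(w_k)\le\langle a_k,w_k\rangle .$$

A weak cluster point $w\in V$ therefore satisfies $\langle c_i-a,w\rangle\le0$ for all $i$. Since $\sum t_i\langle c_i-a,w\rangle=0$, all these products vanish, and $w=0$. Thus $w_k\rightharpoonup0$ and $h_C(w_k)\to0$.

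In both cases, for $e\in C$, we have $1\ge\operatorname{dist}(e+w_k,C)\ge1+\langle e,w_k\rangle-h_C(w_k)\to1$. ■

We shall often use Opial's identity: if $\zeta_j\rightharpoonup\zeta$ and $\|\zeta_j-\zeta\|\to s$, then

$$\lim_j\|\zeta_j-z\|^2=s^2+\|\zeta-z\|^2\quad\text{for all }z\in H. \tag{4}$$

It implies that

$$\liminf_j\operatorname{dist}(\zeta_j,K)\ge s\quad\text{for every compact }K. \tag{5}$$

**Remark:** In finite dimensions every nonempty closed set is thick. In infinite dimensions, spheres are thick by (4), and compact sets are thin by (5).

Thickness enters the proofs only through the following lemma.

**Lemma 1** *Let $\Sigma$ be thick, and put $q(d)=\int\operatorname{dist}(e+d,\Sigma)\,\nu(de)$, so that $q(d)\le\|d\|$. If $d_j\rightharpoonup0$ and $\|d_j\|\to s>0$, then $\limsup q(d_j)<s$.*

**Proof:** Suppose that $q(d_j)\to s$ along a subsequence. The functions $e\mapsto\|d_j\|-\operatorname{dist}(e+d_j,\Sigma)$ are nonnegative and $1$-Lipschitz on $\Sigma$, and their integrals tend to zero. Every ball centred in $\Sigma$ has positive measure, so they tend to zero at each point of $\Sigma$. Rescaling $d_j$ to have norm $s$, we find that $\Sigma$ is thin. ■

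We use the theorems of Prokhorov and Skorokhod and the following standard facts (see [2, 7]).

(F1) Convergence of probability measures on $H$ is given by the complete metric $\varrho(\mu,\mu')=\sup|\int f\,d\mu-\int f\,d\mu'|$, the supremum being over $1$-Lipschitz $f:H\to[0,1]$. A family of laws is tight if for each $\varepsilon>0$ some compact set has an $\varepsilon$-neighbourhood of mass at least $1-\varepsilon$ for all of them.

(F2) The empirical measures of a stationary solution converge almost surely (a.s.). If there is an invariant measure, there is an ergodic one, $\mu$. A finite invariant measure dominated by a multiple of $\mu$ is itself a multiple of $\mu$. For the stationary solution with law $\mu$, the empirical measures converge a.s. to $\mu$. If $\mu$ has a first moment, the averages converge strongly a.s. to its mean.

The next lemma is the Krylov–Bogoliubov construction in the weak topology, with (4) as a substitute for weak continuity of $T$.

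**Lemma 2** *Assume that the iterates (3) do not escape. Then there are $N_j\to\infty$ and, on some probability space, random vectors $\zeta_j,\zeta$ and a finite random variable $s\ge0$ such that:*

(i) *the law of $\zeta_j$ is $N_j^{-1}\sum_{n<N_j}\operatorname{law}(x_n)$, and the law of $\zeta$ is invariant;*

(ii) *a.s., $\zeta_j\rightharpoonup\zeta$, $T\zeta_j\rightharpoonup T\zeta$, and $\lim\|\zeta_j-\zeta\|=\lim\|T\zeta_j-T\zeta\|=s$.*

**Proof:** Let $\alpha_N=N^{-1}\sum_{n<N}\operatorname{law}(x_n)$. Choose $R$ and $N_j\to\infty$ with $\inf_j\alpha_{N_j}(B_R)>0$. For an orthonormal basis $\{b_i\}$, the map

$$\Phi(x)=(\|x\|,\langle x,b_1\rangle,\langle x,b_2\rangle,\dots)$$

is a continuous injection of $H$ into a countable product of copies of $[-\infty,\infty]$, which is compact and metrizable. Pass to a subsequence and apply Skorokhod's theorem to the images of $\alpha_{N_j}$ under $x\mapsto(\Phi(x),\Phi(Tx))$. This gives $\zeta_j$ with law $\alpha_{N_j}$ such that $\Phi(\zeta_j)$ and $\Phi(T\zeta_j)$ converge a.s.

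Where $\lim\|\zeta_j\|<\infty$, let $\zeta$ be the weak limit of $\zeta_j$ and let $s=\lim\|\zeta_j-\zeta\|$. Elsewhere put $\zeta=0$ and $s=\infty$. The pair $(\zeta,s)$ is a Borel function of $\lim\Phi(\zeta_j)$, and $\mathbf P(s<\infty)>0$.

Let $e$ have law $\nu$ and be independent of all these variables, and put $\zeta_j'=T\zeta_j+e$. Then $\Phi(\zeta_j')$ also converges a.s., and we define $(\zeta',s')$ in the same way. The laws of $\zeta_j$ and $\zeta_j'$ differ by at most $1/N_j$ on each Borel set. Hence $(\zeta',s')$ and $(\zeta,s)$ have the same law.

On $\{s<\infty\}$, identity (4) gives

$$s'^2+\|\zeta'-T\zeta-e\|^2=\lim_j\|T\zeta_j-T\zeta\|^2\le s^2 .$$

Thus $s'\le s$ a.s. Since the laws agree, $s'=s$ a.s., and so $\zeta'=T\zeta+e$ on $\{s<\infty\}$. It follows that the law of $\zeta$ conditioned on $\{s<\infty\}$ is invariant.

A stationary solution $\{X_n\}$ therefore exists. From $\|x_n\|\le\|X_n\|+\|x_0-X_0\|$ we see that $\{x_n\}$ is bounded in probability. Hence $s<\infty$ a.s., and (i) and (ii) follow. ■

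The variable $s$ measures the loss of compactness. We now show that thick errors force it to vanish.

**Theorem 1** *Assume that $\Sigma$ is thick, $T$ is nonexpansive, and the iterates (3) do not escape. Then for every $x_0\in H$ the laws of $x_n$ are tight, and the empirical measures of $\{x_n\}$ converge almost surely.*

**Proof:** Let $S$ be the union of the supports of all invariant measures. It is nonempty by Lemma 2. Invariance and continuity give

$$T(S)+\Sigma\subset S. \tag{6}$$

Put $\Delta(x)=\operatorname{dist}(x,S)$. By (6), $\Delta(Tx+e)\le\Delta(x)$ for $e\in\Sigma$. So $\Delta(x_n)$ is a.s. nonincreasing, and $\ell=\lim\mathbf E\Delta(x_n)$ exists and is finite. We shall prove that $\ell=0$.

Step 1: *The theorem holds for a solution $\{z_n\}$ starting at a point $z\in S$.* This observation is familiar from [13, 14]. Let $z$ lie in the support of the invariant measure $\mu$, and let $\{X_n\}$ be the corresponding stationary solution. Since $\|z_n-X_n\|\le\|z-X_0\|$ and $X_0$ is independent of $z_n$,

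$$\mu(z+B_\varepsilon)\,\mathbf P(\operatorname{dist}(z_n,K)>\varepsilon)\le\mu(H\setminus K)$$

for every compact $K$. Tightness follows from (F1).

By (F2) and Fubini's theorem, the empirical measures converge a.s. for $\mu$-almost every starting point. Such points lie arbitrarily close to $z$. By nonexpansiveness, the empirical measures of $\{z_n\}$ are a.s. $\varrho$-Cauchy.

Step 2: *With the notation of Lemma 2, $\mathbf Es\le\ell$.* Fix $m$ and $\varepsilon>0$. Let $z_m$ be the first term of a fixed dense sequence in $S$ lying within $\Delta(x_m)+\varepsilon$ of $x_m$, and put $z_{n+1}=Tz_n+e_n$ for $n\ge m$. Then

$$\|x_n-z_n\|\le\Delta(x_m)+\varepsilon,\qquad n\ge m. \tag{7}$$

The vector $z_m$ takes countably many values and is independent of $e_m,e_{m+1},\dots$. By Step 1, $\{z_n\}$ has tight laws and a.s. convergent empirical measures.

Given $M>0$, choose a compact $K$ with $\mathbf P(z_n\notin K)\le\varepsilon/M$ for all $n\ge m$. By (7),

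$$\mathbf E\min\{M,\operatorname{dist}(x_n,K)\}\le\mathbf E\Delta(x_m)+2\varepsilon,\qquad n\ge m.$$

Averaging over $n$, and using (5) and Fatou's lemma, we get $\mathbf E\min\{M,s\}\le\mathbf E\Delta(x_m)+2\varepsilon$. Now let $M,m\to\infty$ and $\varepsilon\to0$.

Step 3: *We have $\ell=0$.* Put $d_j=T\zeta_j-T\zeta$, so that $d_j\rightharpoonup0$ and $\|d_j\|\to s$ a.s. The law of $\zeta$ is invariant, so a.s. $\zeta\in S$ and $T\zeta+\Sigma\subset S$. Therefore

$$G_j:=\int\Delta(T\zeta_j+e)\,\nu(de)\le q(d_j).$$

Moreover, $G_j\le\Delta(\zeta_j)\le\Delta(x_0)$ a.s., and

$$\mathbf EG_j=\frac1{N_j}\sum_{n=1}^{N_j}\mathbf E\Delta(x_n)\ge\ell .$$

Step 2 and the reverse Fatou lemma yield

$$\mathbf Es\le\ell\le\mathbf E\limsup_jG_j\le\mathbf E\limsup_jq(d_j)\le\mathbf Es .$$

By Lemma 1, the last inequality is strict unless $s=0$ a.s. Hence $s=0$ a.s. and $\ell=0$.

Step 4: It follows that $\Delta(x_m)\to0$ a.s. The right-hand side of (7) can thus be made arbitrarily small. By (F1), tightness and the Cauchy property of the empirical measures pass from the sequences $\{z_n\}$ to $\{x_n\}$. ■

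## 3 Remarks on Rockafellar's algorithm

For resolvents, inequality (1) turns tightness into convergence of the whole sequence.

**Theorem 2** *Assume that $\Sigma$ is thick, $A$ is maximal monotone, and the iterates (2) do not escape. Then there is a stationary solution $\{X_n\}$, with an ergodic law $\mu$, such that:*

(i) *almost surely, for every $x_0\in H$ there is a vector $c$ with $\|x_n-X_n-c\|\to0$, and $\{X_n+c\}$ again satisfies (2);*

(ii) *for every $x_0$, the law of $x_n$ converges to $\mu*\operatorname{law}(c)$;*

(iii) *$2|\langle c,e-e'\rangle|\le\|e-e'\|^2$ for all $e,e'\in\Sigma$.*

*If $\Sigma$ has an interior point, then $c=0$ and $\mu$ is the only invariant measure.*

**Proof:** By Lemma 2 and (F2) there is an ergodic invariant measure $\mu$. Let $\{X_n\}$ be its stationary solution and define the closed set

$$F_\mu=\{c\in H:\ J(x+c)=Jx+c\ \text{ for all }x\in\operatorname{supp}\mu\}.$$

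It contains $0$. Almost surely all $X_n$ lie in $\operatorname{supp}\mu$, and then $\{X_n+c\}$ satisfies (2) for every $c\in F_\mu$.

Fix $x_0$ and put $d_n=x_n-X_n$. We have

$$\|d_{n+1}-c\|\le\|d_n-c\|,\qquad c\in F_\mu. \tag{8}$$

By (1), $\sum\|d_{n+1}-d_n\|^2\le\|d_0\|^2$, so $d_{n+1}-d_n\to0$.

Step 1: *Proof of (i).* By Theorem 1, the measures $N^{-1}\sum_{n<N}\operatorname{law}(X_n,d_n)$ have a limit point $\pi$, whose first marginal is $\mu$. Since $d_{n+1}=J(X_n+d_n)-JX_n$,

$$J(x+d)=Jx+d\quad\text{for }\pi\text{-almost all }(x,d). \tag{9}$$

Let $f$ and $g\geq0$ be bounded Lipschitz functions, and put $Pf(x)=\int f(Jx+e)\,\nu(de)$. Then

$$\mathbf E[Pf(X_n)g(d_n)]=\mathbf E[f(X_{n+1})g(d_n)]=\mathbf E[f(X_{n+1})g(d_{n+1})]+o(1).$$

Thus the first marginal of the measure $g(d)\,\pi$ is invariant. It is dominated by a multiple of $\mu$, so by (F2) it is a multiple of $\mu$. Consequently $\pi=\mu\otimes\lambda$ for some $\lambda$. By (9), Fubini's theorem and continuity, $\lambda(F_\mu)=1$.

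By (8), $\operatorname{dist}(d_n,F_\mu)$ is nonincreasing. Since $\lambda(F_\mu)=1$, its limit is zero a.s. Inequality (8) also gives $\|d_m-d_n\|\le2\operatorname{dist}(d_n,F_\mu)$ for $m\ge n$. So $d_n$ converges strongly to some $c\in F_\mu$.

Outside a single null set, this holds for a countable dense set of starting points. By nonexpansiveness it then holds for every starting point.

Step 2: *Two stationary solutions with law $\mu$ and independent initial values merge.* Let $\{X_n'\}$ be the second one, driven by the same errors. By Step 1, $X_n'-X_n\to c'$ a.s. The empirical measures of both sequences converge to $\mu$, so $\mu$ is invariant under translation by $c'$. For a probability measure this forces $c'=0$.

Step 3: *Proof of (ii).* Fix $m$. Start a solution $\{X'_n\}_{n\ge m}$ at time $m$ from a vector with law $\mu$, independent of $X_0$ and of the errors. By Step 2, $X_n'-X_n\to0$ a.s. Hence $x_n-(X_n'+d_m)\to c-d_m$.

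Since $X_n'$ is independent of $d_m$, the law of $X_n'+d_m$ is $\mu*\operatorname{law}(d_m)$. Therefore

$$\limsup_n\varrho\big(\operatorname{law}(x_n),\mu*\operatorname{law}(c)\big)\le2\,\mathbf E\min\{1,\|c-d_m\|\},$$

and the right-hand side tends to zero as $m\to\infty$.

Step 4: *Proof of (iii).* Let $c\in F_\mu$ and take $\{X_n'\}$ as in Step 2. Then a.s.

$$\|X_0'+c-X_0\|\ge\lim\|X_n'+c-X_n\|=\|c\|.$$

Hence $\|x'+c-x\|\ge\|c\|$ for all $x,x'\in\operatorname{supp}\mu$. This support contains a translate of $\Sigma$, so $\|e'-e+c\|\ge\|c\|$ for $e,e'\in\Sigma$. Squaring gives (iii).

If $e$ is an interior point of $\Sigma$, take $e'=e+tc$ with $t>0$ small to get $c=0$. Uniqueness of $\mu$ then follows from (ii). ■

**Remarks:**

1). Convergence in law excludes escape. So for thick $\Sigma$, the PPA converges in law if and only if it does not escape.

2). Inequality (1) was used only to obtain $d_{n+1}-d_n\to0$. Theorem 2 therefore holds with $J$ replaced by any averaged map $(1-\alpha)I+\alpha T$, $0<\alpha<1$. This includes the usual gradient, forward–backward and Douglas–Rachford maps.

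We now turn to the coercive operators considered in [3].

**Theorem 3** *Assume that $0\in\operatorname{int}R(A)$, as is the case when $A$ is coercive. Let $\Sigma$ be thick, $\mathbf Ee_0=0$ and $\sigma^2=\mathbf E\|e_0\|^2<\infty$. Then the conclusions of Theorem 2 hold, and the averages of $\{x_n\}$ converge strongly a.s. If $\Sigma$ has an interior point, their limit is a nonrandom point $\bar x$, independent of $x_0$, and*

$$\|\bar x-J\bar x\|\le\sigma/\sqrt2 .$$

**Proof:** Put $y_n=Jx_n$ and $v_n=x_n-y_n\in\beta Ay_n$. For each $z\in H$,

$$\mathbf E\|x_{n+1}-z\|^2=\mathbf E\|y_n-z\|^2+\sigma^2. \tag{10}$$

A monotone operator is locally bounded at interior points of its domain [17]. Applying this to $(\beta A)^{-1}$, we find $r,M>0$ such that each $w\in B_r$ belongs to $\beta Az$ for some $z\in B_M$. Monotonicity gives $\langle v_n,y_n\rangle\ge\langle w,y_n\rangle-M\|v_n\|-Mr$. Maximizing over $w\in B_r$ and expanding $\|y_n+v_n\|^2$, we obtain

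$$\|x_n\|^2\ge\|y_n\|^2+2r\|y_n\|-M^2-2Mr .$$

Together with (10) for $z=0$, this shows on summation that $N^{-1}\sum_{n<N}\mathbf E\|y_n\|$ is bounded. The same is then true with $x_n$ in place of $y_n$.

Thus the iterates do not escape, and Theorem 2 applies. The limit law has a first moment, and hence so does $\mu$. By (F2), the averages converge strongly to $\bar x+c$, where $\bar x$ is the mean of $\mu$.

Suppose that $\Sigma$ has an interior point. Then $c=0$, and dominated convergence applied to $x_n-X_n$ gives $\mathbf Ey_n=\mathbf Ex_{n+1}\to\bar x$. Put $z=J\bar x$ and $v=\bar x-z\in\beta Az$. By monotonicity,

$$\|x_n-z\|^2\ge\|y_n-z\|^2+2\langle v,y_n-z\rangle .$$

Taking expectations, using (10) and averaging over $n$, we get $2\|v\|^2\le\sigma^2$. ■

For coercive operators and bounded errors, the merging of trajectories has a deterministic version which is uniform in the starting point.

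**Theorem 4** *Let $A$ be coercive and $\{e_n\}$ a bounded sequence. Assume that there is an open ball $U$ such that, for all $w\in U$, $L\ge1$ and $\varepsilon>0$, some $L$ consecutive errors lie within $\varepsilon$ of $w$. Then any two solutions of (2) satisfy $\|x_n-x_n'\|\to0$, uniformly for $x_0,x_0'$ in bounded sets.*

**Proof:** By [3, Theorem 2], recalled in Section 1, and nonexpansiveness, the solutions starting in a given bounded set stay in some ball $B_R$.

Kenderov's theorem [17] says that a maximal monotone operator on $H$ is single-valued and norm-to-norm upper semicontinuous at the points of a dense subset of the interior of its domain. Apply it to $(\beta A)^{-1}$. We get $w\in U$ and $p$ with $w\in\beta Ap$ such that, for each $\varepsilon>0$, there is $\delta>0$ for which

$$v\in\beta Ay,\quad\|v-w\|\le\delta\quad\text{imply}\quad\|y-p\|\le\varepsilon .$$

Let $z_0\in B_R$ and $z_{i+1}=Jz_i+w$. This iteration fixes $p+w$, so (1) gives $\sum\|z_{i+1}-z_i\|^2\le(R+\|p+w\|)^2$. The terms are nonincreasing. Hence $\|z_L-z_{L-1}\|\le\delta$ for some $L$ independent of $z_0$. Since $w+z_{L-1}-z_L\in\beta A(Jz_{L-1})$, it follows that $\|z_L-p-w\|\le\varepsilon$.

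Choose $n$ with $\|e_{n+i}-w\|\le\varepsilon/L$ for $0\le i<L$. Then $\|x_{n+L}-p-w\|\le2\varepsilon$ for all the solutions considered. From that time on, any two of them are within $4\varepsilon$ of each other. ■

By the Borel–Cantelli lemma, the hypothesis on $\{e_n\}$ holds a.s. for independent errors with law $\nu$ when $\Sigma$ is bounded and has an interior point.

## 4 Other error laws

We now show that the geometric assumption is necessary. The starting point is a spiral of the kind used by Genel and Lindenstrauss [8] and Hundal [12]. The new task is to protect it from errors which never die out.

Write $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$ for a proper, convex, lower semicontinuous $\phi$, and $\iota_K$ for the indicator function of a convex set $K$. We shall use the implication

$$\phi\ge\langle v,\cdot\rangle\ \text{ and }\ \phi(y)\le\langle v,y\rangle+\varepsilon\quad\Longrightarrow\quad\|\operatorname{prox}_\phi(y+v)-y\|\le\sqrt\varepsilon. \tag{11}$$

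Indeed, for $p=\operatorname{prox}_\phi(y+v)$ we have $\phi(y)\ge\phi(p)+\langle y+v-p,y-p\rangle\ge\langle v,y\rangle+\|y-p\|^2$.

**Lemma 3** *There are numbers $y_n^k\ge0$, $\varepsilon_n>0$ and integers $N_k\geq1$ $(n\ge0,\ k\ge1)$ such that, for any orthonormal sequence $\{u_k\}$, the vectors $y_n=\sum_ky_n^ku_k$ and $v_n=y_n-y_{n+1}$ have the following properties.*

(i) *Each $y_n$ has at most two nonzero coefficients, and $y_n^k=0$ for $n\ge N_k$.*

(ii) *$\frac12\le\|y_n\|\le1$, $\|v_n\|\le1$, and the norms of the averages of $\{y_n\}$ have upper limit at least $\frac12$.*

(iii) *$\sum\sqrt{\varepsilon_n}\le\frac1{25}$, and there is a convex $1$-Lipschitz function $\psi$ on $H$ such that, for all $n$,*

$$\psi\ge\langle v_n,\cdot\rangle,\qquad\psi(y_{n+1})\le\langle v_n,y_{n+1}\rangle+\varepsilon_n .$$

**Proof:** For each $k$, cut the quarter circle from $u_k$ to $u_{k+1}$ into $4^k$ equal arcs. List all the division points in order as $p_0=u_1,p_1,p_2,\dots$. Put $z_0=p_0$ and $z_j=\langle z_{j-1},p_j\rangle p_j$. Then

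$$1\ge\|z_j\|\ge\prod_k\Big(\cos\frac{\pi}{2\cdot4^k}\Big)^{4^k}\ge1-\frac{\pi^2}{24}>\frac12 .$$

If $p_j=\cos a\,u_k+\sin a\,u_{k+1}$ with $0<a\le\pi/2$, then $z_{j-1}-z_j$ is a positive multiple of $\sin a\,u_k-\cos a\,u_{k+1}$. Hence

$$\langle z_{j-1}-z_j,z_j\rangle=0,\qquad\langle z_{j-1}-z_j,z_i\rangle\le0\quad(i\ge j). \tag{12}$$

Let $M_1=1$, $M_{j+1}=(25\cdot2^jM_j)^2$ and $g_j=(z_{j-1}-z_j)/M_j$. Let $\{y_n\}$ start at $z_0$ and run through each segment $[z_{j-1},z_j]$ in $M_j$ equal steps. On that segment $v_n=g_j$, and we put $\varepsilon_n=1/M_{j+1}$.

Property (i) and the norm bounds in (ii) follow from the construction. The lengths of the segments tend to zero, and $(M_1+\dots+M_{j-1})/M_j\to0$. So the average taken at the end of the $j$th segment is $z_j+o(1)$, which completes (ii).

Define $\psi(x)=\sup_j\langle g_j,x\rangle$, and let $y\in[z_{j-1},z_j]$. By (12), $\langle g_i,y\rangle\le0\le\langle g_j,y\rangle$ for $i<j$. For $i>j$ we have $\langle g_i,y\rangle\le1/M_{j+1}$. Thus $\psi(y)\le\langle g_j,y\rangle+1/M_{j+1}$. Finally, $\sum_n\sqrt{\varepsilon_n}=\sum_jM_j/\sqrt{M_{j+1}}=1/25$. ■

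Put

$$\tau_k=(25\cdot2^kN_k)^{-2},\qquad t_n=\sum_{k:\,N_k>n}\tau_k,\qquad\kappa_n=\sqrt{\varepsilon_n}+4\sqrt{t_n}.$$

Since $\sum_n\sqrt{t_n}\le\sum_kN_k\sqrt{\tau_k}=1/25$, we have $\sum\kappa_n\le1/5$.

**Lemma 4** *Let $0<\theta<1$, and let $Q_k\subset\Sigma$ be Borel sets with*

$$\nu(Q_k)\ge1-2^{-k}\theta/N_k. \tag{13}$$

*Put $\Sigma_n=\bigcap_{k:\,N_k>n}Q_k$. Assume that $T$ is nonexpansive and*

$$\|T(y_n+e)-y_{n+1}\|\le\kappa_n\quad\text{for all }n\ge0,\ e\in\Sigma_n. \tag{14}$$

*Then there is $x_0$ such that, with probability at least $1-\theta$, the solution of (3) has no strongly convergent subsequence and, if $\mathbf E\|e_0\|<\infty$, its averages do not converge strongly.*

**Proof:** By (13), with probability at least $1-\theta$ we have $e_n\in\Sigma_n$ for all $n$. In particular $\Sigma_0\neq\emptyset$, and we take $x_0\in y_0+\Sigma_0$. Since $\Sigma_n\subset\Sigma_{n+1}$, induction with (14) gives, on this event,

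$$\|Tx_n-y_{n+1}\|\le\kappa_0+\dots+\kappa_n\le\tfrac15 .$$

Suppose that a subsequence of $\{Tx_n\}$ converged strongly to $z$. As $y_n\rightharpoonup0$, we would have $\|z\|\le1/5$. As $\|y_n\|\ge1/2$, we would also have $\|z\|\ge3/10$. So there is no such subsequence, and by continuity of $T$ there is none for $\{x_n\}$.

The same argument shows that the averages of $\{Tx_n\}$ do not converge strongly. The last assertion follows from the strong law of large numbers for $\{e_n\}$. ■

**Theorem 5** *Let $0<\theta<1$.*

(i) *If $\Sigma$ is thin, the conclusion of Lemma 4 holds for some nonexpansive $T$ with bounded range.*

(ii) *If the closed convex hull $C$ of $\Sigma$ is thin, it holds for $T=(I+\beta\,\partial\varphi)^{-1}$, where $\varphi$ is a proper, convex, lower semicontinuous function with bounded domain.*

*In both cases the iterates do not escape, but their laws are not tight.*

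**Proof:** By the Gram–Schmidt process, a weakly null sequence of unit vectors has a subsequence which differs from an orthonormal sequence by vectors tending strongly to zero. We use this in both parts.

(i) After rescaling the problem, we may take $\delta=4$ in the definition of thinness. So there is an orthonormal sequence $\{u_k\}$ such that, for each $e\in\Sigma$,

$$\gamma_k(e):=\sup_{e'\in\Sigma}\Big\{2\langle e'-e,u_k\rangle-\tfrac14\|e'-e\|^2\Big\}=\frac{16-\operatorname{dist}(e+4u_k,\Sigma)^2}{4}\to0 .$$

For fixed $k$, the numbers $y_n^k$ take finitely many values. Let $m_k>0$ be the smallest gap between them. Passing to a subsequence of $\{u_k\}$ and relabelling, we can arrange that the sets

$$Q_k=\{e\in\Sigma:\gamma_k(e)\le\tau_km_k\}$$

satisfy (13). We apply Lemma 3 to this orthonormal sequence.

Let $e\in\Sigma_n$ and $e'\in\Sigma_l$, and write $a=y_n-y_l=\sum a_ku_k$. If $a_k>0$, then $N_k>n$ and so $e\in Q_k$. If $a_k<0$, then likewise $e'\in Q_k$. Also $\sum|a_k|\le4$, and $|a_k|\ge m_k$ whenever $a_k\ne0$. Hence

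$$2\langle e'-e,a\rangle\le\sum_k|a_k|\Big(\tfrac14\|e-e'\|^2+\tau_km_k\Big)\le\|e-e'\|^2+\sum_k\tau_ka_k^2 .$$

It follows that

$$\|(y_n+e)-(y_l+e')\|^2\ge\sum_k(1-\tau_k)a_k^2\ge\sum_k(1-\tau_k)^2a_k^2 .$$

Therefore the rule

$$G(y_n+e)=\sum_k(1-\tau_k)y_n^ku_k,\qquad n\geq 0,\ e\in\Sigma_n,$$

is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [9], $G$ extends to a nonexpansive map of $H$ into itself.

Let $T=\operatorname{prox}_{\psi+\iota_{B_1}}\circ\,G$, whose range lies in $B_1$. For $e\in\Sigma_n$ we have $\|G(y_n+e)-y_n\|\le t_n$. By (11) and Lemma 3,

$$\|T(y_n+e)-y_{n+1}\|\le t_n+\sqrt{\varepsilon_n}\le\kappa_n,$$

which is (14).

(ii) Proposition 1 gives unit vectors $w_k\rightharpoonup0$ with $h_C(w_k)\to0$. Passing to a subsequence, we may assume that $\|w_k-u_k\|\le\tau_k$ for an orthonormal sequence $\{u_k\}$, and that the sets

$$Q_k=\{e\in\Sigma:h_C(w_k)-\langle e,w_k\rangle\le\tau_k\}$$

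satisfy (13). Apply Lemma 3 to $\{u_k\}$ and define

$$\phi=\psi+h_C+\iota_{B_2},\qquad\varphi=\phi/\beta .$$

This function is convex, lower semicontinuous and finite at $0$, and $T=\operatorname{prox}_\phi$.

Fix $n$ and $e\in\Sigma_n$, and put $\tilde y=\sum_ky_{n+1}^kw_k$. Then $\|\tilde y-y_{n+1}\|\le t_n$ and $\tilde y\in B_2$. The sublinearity of $h_C$ and Lemma 3 give

$$h_C(\tilde y)\le\langle e,\tilde y\rangle+t_n,\qquad\psi(\tilde y)\le\langle v_n,\tilde y\rangle+\varepsilon_n+2t_n .$$

Since $e\in C$, we also have $\phi\ge\langle v_n+e,\cdot\rangle$. By (11),

$$\|T(\tilde y+v_n+e)-\tilde y\|\le\sqrt{\varepsilon_n+3t_n}.$$

Replacing $\tilde y$ by $y_{n+1}$ changes the left-hand side by at most $2t_n$. Since $\sqrt{\varepsilon_n+3t_n}+2t_n\le\kappa_n$, (14) holds.

In both cases $T$ has bounded range, so the iterates do not escape. With probability at least $1-\theta$ they visit each compact set $K$ only finitely often. Hence $\limsup\mathbf P(x_n\in K)\le\theta$, and the laws are not tight. ■

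A sequence with convergent empirical measures visits some compact set infinitely often. Combining Proposition 1 with Theorems 1, 2 and 5, we therefore obtain the following characterization.

**Corollary 1** *For an arbitrary error law, the following are equivalent:*

(a) *$\Sigma$ is thick;*

(b) *for every nonexpansive $T$, each non-escaping solution of (3) has tight laws and a.s. convergent empirical measures;*

(c) *for every nonexpansive $T$ with bounded range, each solution of (3) a.s. has a strongly convergent subsequence.*

*If $\Sigma$ is convex, they are also equivalent to each of the following:*

(d) *$\Sigma$ contains a ball of finite codimension;*

(e) *for every maximal monotone $A$, each non-escaping solution of (2) converges in law;*

(f) *for every proper, convex, lower semicontinuous $\varphi$ with bounded domain, each solution of (2) with $A=\partial\varphi$ converges in law.*

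**Example:**

In $H=\ell^2$, let $e_0=(a_k\xi_k)_{k\ge1}$, where $a_k>0$, $\sum a_k^2<\infty$, and the $\xi_k$ are independent.

If the $\xi_k$ are standard Gaussian, then $\Sigma=H$. For every coercive $A$, almost surely all trajectories of the PPA merge in norm and their averages converge strongly, however small the $a_k$ are.

If the $\xi_k$ are uniform on $[-\sqrt3,\sqrt3]$, then $\Sigma$ is compact and convex. There is then a coercive subdifferential and a starting point for which, with probability at least $0.99$, the iterates have no strongly convergent subsequence and their averages do not converge strongly. These two error laws have the same mean and the same covariance.

**Remark:** For the PPA, one case is not decided here: $\Sigma$ is thin but its closed convex hull is thick. Theorem 5(i) gives a nonexpansive counterexample in this case, but we do not know whether it can always be taken to be a resolvent.
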